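# The Limits of Augmented Simplicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Korb and Nyberg (2006) claim that, once every variable of a linear causal system has its own intervention variable, no model of the resulting distribution has fewer arcs than the true one. We determine how far this fails. For acyclic linear systems of $n$ variables, with independent additive interventions and no latent variables, the largest possible ratio of true arcs to a rival model's arcs is

$$\frac{n}{\log_2 n+2\sqrt{\log_2 n}+O(\log\log n)}.$$

Without interventions it is $n/2$, so in the worst case intervening everywhere improves matters by only a logarithmic factor. The examples need exact cancellations, but they work for all intervention strengths. If rivals must leave intervention variables uncaused and give each at most $d$ children, the supremum of the ratio is exactly $2^{d-1}$. For strictly positive binary networks the logarithmic gain disappears: the largest ratio is $n/4+O(1)$.

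**Keywords:** Causal discovery, intervention, simplicity, faithfulness, path models, sparse orthogonal matrices.

## 1 Introduction

When several causal models fit the data, it is common to choose one with the fewest arcs. Raskutti and Uhler (2018) showed that this rule recovers the true equivalence class under conditions strictly weaker than faithfulness, and Forster et al. (2018) defended it as a principle of inference. It can nevertheless go wrong when causal paths cancel. One might hope that experiments would expose such cancellations and make the rule safe.

Korb and Nyberg (2006), hereafter KN, give this hope a precise form. They *fully augment* a linear system by supplying each variable with an independent intervention variable of its own. They show that the augmented distribution identifies the truth among models which treat the interventions as uncaused and precisely aimed. They then argue that simplicity can do nearly all the work of those two assumptions.

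We measure how much of that work simplicity can do. We construct false models which fit the augmented distribution exactly and are far simpler than the truth. We also prove an inequality, satisfied by every linear model that fits, which shows that the construction is asymptotically optimal. Except in Theorem 6, we consider only recursive linear models with additive interventions and no latent variables. All logarithms are to base 2.

## 2 Simplicity and Augmentation

The conclusion of KN may be put as follows; we keep their numbering.

**Principle 3′ (Augmented Causal Simplicity)** *No model that can represent the fully augmented distribution has fewer arcs than the augmented true model.*

Their argument takes the competing models to be Chickering extensions of the truth. These arise by reversing arcs and adding covering arcs, so they are never simpler. But there are other competitors.

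Take Hesslow's (1976) case of a pill whose direct effect on thrombosis $T$ is offset by its prevention of pregnancy $Y$. Let there be three such pills, $P_i=I_{P_i}+\varepsilon_i$, and write $S$ as an abbreviation for $P_1+P_2+P_3$. With independent standard normal errors, suppose that

$$Y=-S+I_Y+\varepsilon_Y,\qquad T=S+Y+I_T+\varepsilon_T.$$

Counting the five intervention arcs, this model has twelve arcs. The last two equations can be rewritten as

$$T=I_Y+I_T+(\varepsilon_Y+\varepsilon_T),\qquad Y=\tfrac12T-S+\tfrac12I_Y-\tfrac12I_T+\tfrac12(\varepsilon_Y-\varepsilon_T).$$

The new errors are again independent. So we have a recursive model of the same distribution with eleven arcs. It pays for two spurious intervention arcs and saves three real ones.

Principle 3′ is therefore false. The more important question is whether it is approximately true, say to within a constant factor. The following construction, proved in the Appendix, shows that it is not. We write $|M|$ for the number of arcs in a directed acyclic graph (dag) $M$.

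**Theorem 1 (Simple Imposters)** *For all integers $2\le k\le n$ and $p\ge0$ there are a linear system $R$ on $n$ variables, with standard normal errors, and a dag $Q$ on the $2n$ augmented variables, such that*

$$|R|\ \ge\ k(n-k)+\binom k2-\frac{k^2}{2^p},\qquad |Q|\ \le\ 2n-1+k\big(\lceil\log k\rceil+p\big).$$

*If $2^p\ge k$, the term $k^2/2^p$ may be omitted. The intervention variables are roots of $Q$. Whatever the strengths and distributions of the independent additive interventions, some linear model on $Q$ gives exactly the augmented distribution of $R$.*

Thus a truth with about $n^2/\log n$ arcs can have an imposter with $O(n)$ arcs, and a fully connected truth can have one with $O(n\log n)$. Our main task is to show that nothing worse can happen.

Related work gives conditions under which discovery succeeds. Squires et al. (2020) handle unknown intervention targets by minimizing the number of arcs plus the number of targets, which is our count when the intervention variables are roots. They prove consistency under an interventional faithfulness assumption, and show by a two-variable example that identification can fail without such an assumption. Asiaee et al. (2026) show that, for generic parameters of a bow-free linear Gaussian model, the sparsest representations are equivalent to the truth, even with correlated errors. Mazaheri et al. (2026) tolerate cancellations by using hard interventions on chosen targets. We know of no earlier result giving the worst-case error of arc counting under full augmentation.

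Our tools have precedents. The description of linear dag models as factorizations of the inverse covariance matrix is used by Raskutti and Uhler (2018). Cheon and Shader (2000) showed that an $n\times n$ orthogonal matrix with a column free of zeros needs about $n\log n$ nonzero entries, and related the extremal matrices to the Haar wavelet. Proposition 3 below is a weighted bound of that kind. It is an inequality of Kraft's (1949) type, proved by the argument standardly used for Hansel's (1964) lemma, and we do not claim it as new. What we add is a proof that augmentation imposes this constraint on every rival, together with a construction that meets the resulting bounds while keeping both truth and rival acyclic.

## 3 Definitions

There are $n\ge2$ original variables $X=(X_1,\dots,X_n)$ and $n$ intervention variables $I=(I_1,\dots,I_n)$.

**Definition 1 (System)** *A* **linear system** *is a dag $R$ on the original variables with equations $AX=\varepsilon$. The matrix $A$ has unit diagonal, and for $i\ne j$ we have $A_{ji}\ne0$ iff $X_i\to X_j$ is in $R$. The errors are independent, with finite positive variances $\omega_j$.*

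**Definition 2 (Augmentation)** *The* **augmented system** *$R'$ adds the arcs $I_j\to X_j$ and has equations*

$$AX=CI+\varepsilon,$$

*where $C$ is diagonal with nonzero entries $c_j$, the* **strengths**. *The $I_j$ are independent of each other and of the errors, and have finite positive variances $\tau_j$.*

Hence $|R'|=|R|+n$ is the number of nonzero entries of $A$.

**Definition 3 (Admissibility)** *A dag $Q$ on the $2n$ variables is* **admissible** *iff some linear model on $Q$, with uncorrelated errors, has the same covariance matrix as $R'$. Admissibility of a dag on the original variables for the unaugmented system is defined in the same way.*

KN require equality of distributions. Our lower bounds on $|Q|$ use only covariances, while our examples reproduce the whole distribution, so the results hold on either reading.

**Definition 4** *$\rho(n)$ is the largest value of $|R'|/|Q|$ over all augmented linear systems with $n$ original variables and all admissible $Q$.*

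Principle 3′ says that $\rho(n)=1$.

**Definition 5** *$\sigma(n,m)$ is the least value of $|Q|$ over all such systems with $|R|\ge m$ and all admissible $Q$.*

**Definition 6** *Given $Q$, let $d_j$ be the number of children of $I_j$ in $Q$, and $e_j$ the number of children of $X_j$. Relative to a threshold $t>0$, the variable $X_j$ is* **heavy** *if $d_j\ge t$ and* **light** *otherwise. It is* **idle** *if $d_j+e_j=1$.*

Note that $|Q|=\sum_j(d_j+e_j)$. As usual, a dag is *faithful* if each of its d-connections corresponds to a probabilistic dependency.

## 4 Results

Three elementary propositions come first. The first records how badly simplicity can do without interventions.

**Proposition 1** *Over unaugmented linear systems $R$ with at least one arc, and admissible dags $M$, the largest value of $|R|/|M|$ is $n/2$.*

*Proof.* Let the connected components of $M$ have sizes $n_c$. Different components are uncorrelated, so regressing a variable on its predecessors in $R$ gives coefficient zero to variables in other components. Hence

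$$|R|\le\sum_c\binom{n_c}2\le\frac n2\sum_c(n_c-1)\le\frac n2|M|.$$

For equality, let $X_2,\dots,X_n,\eta$ be independent standard normal variables and let $X_1=X_2+\dots+X_n+\eta$. This model has $n-1$ arcs. Let $R$ be given by successive regressions in the order $X_1,\dots,X_n$. For $j\ge2$ the regression of $X_j$ is $(X_1-X_2-\dots-X_{j-1})/(n-j+2)$, so $R$ is fully connected. □

**Proposition 2** *Let $Q$ be admissible for $R'$. There is a matrix $W$, with rows and columns indexed by the $2n$ variables, whose diagonal entries are nonzero and whose off-diagonal entry $W_{yz}$ is nonzero only if $z\to y$ is in $Q$. Its columns $u_j$ (for $I_j$) and $v_i$ (for $X_i$) satisfy*

$$\langle u_j,u_l\rangle=0\quad(j\ne l),\qquad\qquad \langle u_j,v_i\rangle\ne0\iff A_{ji}\ne0. \tag{1}$$

*Moreover $d_j+e_j\ge1$ for every $j$, so $|Q|\ge n$.*

*Proof.* Let $B$ be the coefficient matrix of a model on $Q$ that fits, and let $\Delta$ be its diagonal error covariance. The covariance matrix of $(I,X)$ is invertible, and hence so is $\Delta$. Put $W=\Delta^{-1/2}(\mathrm{Id}-B)$. Then $W^{\mathsf T}W$ is the inverse covariance matrix. Computed from $R'$, the same matrix has quadratic form

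$$\sum_j\frac{I_j^2}{\tau_j}+\sum_j\frac{\big((AX)_j-c_jI_j\big)^2}{\omega_j}.$$

Its $(I_j,I_l)$ entry is zero for $j\neq l$, and its $(I_j,X_i)$ entry is $-c_jA_{ji}/\omega_j$. This gives (1). If $d_j=e_j=0$, then $u_j$ and $v_j$ have disjoint supports, contradicting $A_{jj}=1$. □

**Proposition 3** *Suppose that some pairwise orthogonal real vectors $w_j$ are all nonzero in one coordinate $r$, and that $w_j$ has at most $\ell_j$ other nonzero coordinates. Then $\sum_j2^{-\ell_j}\le1$.*

*Proof.* Change signs so that every $w_j$ is positive at $r$. Assign independent fair signs to the other coordinates. Let $E_j$ be the event that these agree with the signs of $w_j$ wherever $w_j$ is nonzero. Then $E_j$ has probability at least $2^{-\ell_j}$. If $E_j$ and $E_l$ could occur together, $\langle w_j,w_l\rangle$ would be positive. So the events are disjoint. □

We can now state the price of concealing true arcs. Roughly, a rival can deny a variable most of its true children only by making the interventions on those children imprecise.

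**Theorem 2 (The Cost of Concealment)** *For every augmented linear system, every admissible $Q$ and every $i$,*

$$\sum_{j:\,A_{ji}\ne0}2^{-d_j}\ \le\ 1+e_i. \tag{2}$$

*Consequently, for every threshold $t$, at most $2^{t+1}|Q|$ arcs of $R$ end at light variables.*

*Proof.* By (1), each $u_j$ in the sum shares a nonzero coordinate with $v_i$. The vector $v_i$ has at most $1+e_i$ nonzero coordinates, and $u_j$ has at most $1+d_j$. By Proposition 3, the $u_j$ that are nonzero at any one coordinate contribute at most 1 to the sum. This proves (2).

Now sum (2) over $i$. Each arc of $R$ ending at a light variable contributes at least $2^{-t}$ to the left side. The right side is at most $n+|Q|\le2|Q|$. □

Together with Theorem 1, this determines the worst case.

**Theorem 3 (The Worst Case under Augmentation)** *Let $L=\log n$. For linear systems, as $n\to\infty$,*

$$L+2\sqrt L-2\log L-O(1)\ \le\ \frac{n}{\rho(n)}\ \le\ L+2\sqrt L+O(1).$$

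*In particular, $\rho(n)\sim n/\log n$.*

*Proof.* For the left inequality, let $Q$ be admissible, put $s=|Q|$ and fix $t\ge2$. Let $k$ variables be heavy and let $N$ be non-idle. Heavy variables are non-idle, and every non-idle variable has $d_j+e_j\ge2$. Therefore

$$s\ge 2N+k(t-2). \tag{3}$$

Every arc of $R$ is of at least one of three kinds.

1. *It ends at a light variable.* By Theorem 2 there are at most $2^{t+1}s$ such arcs.

2. *It starts at an idle variable.* Let the arc be $X_i\to X_j$. We claim that $I_j\to X_i$ is in $Q$.

   (a) If $e_i=0$, then $v_i$ is supported on the coordinate $X_i$. By (1), $u_j$ is nonzero there.

   (b) If $e_i=1$ and $d_i=0$, then $u_i$ is supported on the coordinate $I_i$. Since $\langle u_i,v_i\rangle\ne0$, the support of $v_i$ is $\{X_i,I_i\}$. Since $\langle u_i,u_j\rangle=0$, the vector $u_j$ vanishes at $I_i$. By (1) it is again nonzero at $X_i$.

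   This proves the claim. Different arcs of $R$ give different arcs of $Q$, so there are at most $s$ arcs of this kind.

3. *It starts at a non-idle variable and ends at a heavy one.* Such an arc joins two non-idle variables, at least one of them heavy. So there are at most $k(N-k)+\binom k2\le b$ of them, where $b=k(N-k/2)$.

If $k=0$, then $b=0$. Otherwise put $x=k/N\in(0,1]$. By (3) and the inequality of arithmetic and geometric means,

$$\frac{ns}{b}\ \ge\ \frac{2/x+t-2}{1-x/2}\ \ge\ \Big(\frac2x+t-2\Big)\Big(1+\frac x2\Big)\ \ge\ t-1+2\sqrt{t-2}.$$

Call the last quantity $D$. In either case $b\le ns/D$. Adding the three kinds of arc and the $n\le s$ intervention arcs gives

$$\rho(n)\ \le\ 2+2^{t+1}+\frac nD .$$

For large $n$ take $t=L-2\log L$. Then $2^{t}=n/L^2$ and $D=L+2\sqrt L-2\log L+O(1)$. So $\rho(n)/n\le1/D+O(L^{-2})$, which gives $n/\rho(n)\ge D-O(1)$.

For the right inequality, apply Theorem 1 with $k=\lceil2n/\sqrt L\,\rceil$ and $p=\lceil\frac12\log L\rceil$. Then $\lceil\log k\rceil+p\le L+O(1)$, so

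$$\frac{|Q|}k\le L+\sqrt L+O(1),\qquad \frac{|R'|}k\ge n-\frac k2-\frac k{2^p}\ge n\Big(1-\frac1{\sqrt L}-O\Big(\frac1L\Big)\Big).$$

Dividing gives $n|Q|/|R'|\le L+2\sqrt L+O(1)$. □

We can also say how simple a truth of any given complexity can be made to look.

**Theorem 4 (Simplest Imposters)** *For linear systems:*

*(a) $\sigma(n,m)=\Theta\big(n+\frac mn\log n\big)$, uniformly for $0\le m\le\binom n2$.*

*(b) For fixed $0<\delta<1$,*

$$\sigma\Big(n,\delta\tbinom n2\Big)=\big(1-\sqrt{1-\delta}+o(1)\big)\,n\log n.$$

*The lower bound in (b) also holds for $\delta=1$.*

*Proof.* Again write $L=\log n$ and $s=|Q|$.

(a) We know that $s\ge n$. With $t=L/2$ there are at most $2s/L$ heavy variables, each with fewer than $n$ parents in $R$. Theorem 2 then gives $m\le s(2n/L+2\sqrt n)=O(sn/L)$. This proves the lower bound.

For the upper bound use Theorem 1 with $k=\max\{2,\lceil2m/(n-1)\rceil\}\le n$ and $p=\lceil\log k\rceil$. Then $|R|\ge k(2n-k-1)/2\ge k(n-1)/2\ge m$, while $|Q|\le2n+2k\lceil L\rceil$.

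(b) For the lower bound we may assume $s\le nL$. Take $t=L-2\log L$ and let $k$ variables be heavy. By Theorem 2 only $o(n^2)$ arcs of $R$ end at light variables. At most $\binom n2-\binom{n-k}2$ end at heavy ones. Hence $\delta\le1-(1-k/n)^2+o(1)$, and so $k\ge(1-\sqrt{1-\delta}-o(1))n$. Now use $s\ge kt$. This argument allows $\delta=1$.

For the upper bound fix $x$ with $1-\sqrt{1-\delta}<x<1$. Use Theorem 1 with $k=\lceil xn\rceil$ and $p=\lceil\log L\rceil$. Then $|R|\ge(1-(1-x)^2-o(1))\binom n2$, which exceeds $\delta\binom n2$ for large $n$. Also $|Q|\le(x+o(1))nL$. Let $x$ decrease to $1-\sqrt{1-\delta}$. □

KN distinguish two ways for a model to misdescribe an intervention: it may give it a parent (their Type II implausibility) or several children (Type III). The next result shows that only Type III can make a rival simpler than the truth. For uncaused interventions, each further child permitted doubles the possible advantage.

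**Theorem 5 (Imprecise Interventions)** *For linear systems:*

*(a) If $Q$ is admissible, and either $Q$ is faithful or every intervention variable has at most one child in $Q$, then $|Q|\ge|R'|$.*

*(b) Fix an integer $d\ge1$. Consider all $n$, all systems, and all admissible $Q$ in which each intervention variable has no parents and at most $d$ children. The supremum of $|R'|/|Q|$ is $2^{d-1}$.*

*Proof.* (a) We first show that the $u_j$ have disjoint supports.

Suppose $Q$ is faithful. In $R'$, any two intervention variables are d-separated, and hence independent, given all the remaining variables. So in $Q$ they can neither be adjacent nor have a common child, and the supports are disjoint.

Suppose instead that every $d_j\le1$. Orthogonal vectors which share one nonzero coordinate share at least two. So if the supports of $u_j$ and $u_l$ met, they would be equal, and would contain both $I_j$ and $I_l$. This would put the cycle $I_j\to I_l\to I_j$ in $Q$.

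Now count the nonzero entries of $W$. Let $U$ be the union of these supports. The rows in $U$ contain $|U|$ nonzero entries from the columns $u_j$. By (1), each nonzero $A_{ji}$ also requires a nonzero entry of $v_i$ within the support of $u_j$, and by disjointness these $|R'|$ entries are distinct. Every row outside $U$ contains its diagonal entry. So $W$ has at least $2n+|R'|$ nonzero entries. It has at most $2n+|Q|$.

(b) Since $I_j$ has no parents, its row of $W$ contains only the diagonal entry. Deleting these $n$ rows therefore preserves (1), and leaves $u_j$ with at most $d_j\le d$ nonzero coordinates. In particular $d_j\ge1$, since $\langle u_j,v_j\rangle\neq0$. By Proposition 3, at most $2^{d-1}$ of the $u_j$ are nonzero at any remaining coordinate. Hence (1) gives

$$|R'|\le2^{d-1}\sum_i(1+e_i)\le2^{d-1}\sum_i(d_i+e_i)=2^{d-1}|Q|.$$

Examples approaching this bound are given at the end of the Appendix. □

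KN suggest that their ideas should extend to discrete networks. The logarithmic gain does not. Consider augmented networks $R'$ in which all $2n$ variables are binary, the joint distribution is strictly positive, and every conditional probability table depends on each of its parents. Call $Q$ admissible if the distribution factorizes according to $Q$. We continue to count arcs, although for discrete models this differs greatly from counting parameters.

**Theorem 6 (Binary Networks)** *For such networks with $n\ge4$, the largest value of $|R'|/|Q|$ lies between $(n-1)/4$ and $(n+3)/4$. The lower bound holds even if each intervention, when switched on, replaces its target by a fair coin.*

*Proof.* The connected components of an admissible $Q$ are mutually independent. So the distribution of a variable given its predecessors in $R'$ depends only on those in its own component. By our assumptions on the tables, no arc of $R'$ joins two components. A component with $c$ original variables therefore has $2c$ variables in all, at least $2c-1$ arcs of $Q$, and at most $c(c+1)/2$ arcs of $R'$. The upper bound follows from $c(c+1)/2\le(2c-1)(c+3)/4$, valid for $c\ge1$.

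For the lower bound, call the original variables $Y_1,\dots,Y_{n-1}$ and $Z$, with values $\pm1$. Let the intervention variables be independent and uniform on $\{0,1\}$. Let $F_j$ be the indicator that $Y_1=\dots=Y_{j-1}=1$ and $Y_j=-1$. At most one $F_j$ is nonzero. Each original variable $V$ takes the value $v$ with conditional probability

$$\tfrac12\Big(1+\tfrac12(1-I_V)\,\beta_V\,v\Big),$$

where

$$\beta_{Y_1}=\beta_{Y_2}=1,\qquad\beta_Z=F_1,\qquad\beta_{Y_j}=ZF_{j-1}\quad(3\le j\le n-1).$$

Every pair of original variables is adjacent except $\{Y_1,Y_2\}$ and $\{Y_2,Z\}$. So $|R'|=n(n+1)/2-2$.

Multiply the tables of $Z,Y_3,\dots,Y_{n-1}$. Products of distinct $F_j$ vanish, so the result has the form $2^{-(n-2)}(1+Z\gamma)$, where $\gamma$ does not involve $Z$. Summing over $Z$ leaves a constant. The other $2n-1$ variables thus have a marginal distribution which needs only the arcs $I_{Y_1}\to Y_1$ and $I_{Y_2}\to Y_2$. Making $Z$ a child of all of them gives an admissible $Q$ with $2n+1$ arcs. Finally, $(n^2+n-4)/(4n+2)\ge(n-1)/4$. □

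Two quantitative gaps remain in the linear case. Theorem 3 does not determine the $\log\log n$ term. For an exactly fully connected truth, Theorems 1 and 4 place $\sigma(n,\binom n2)$ between $(1-o(1))n\log n$ and $(2+o(1))n\log n$ without fixing the constant.

Our examples depend on exact cancellation, as does the Hesslow case which augmentation was meant to resolve. They leave intact KN's identification of the truth among plausible models. What they show is that simplicity cannot replace the knowledge that each intervention has a single target. By Theorem 5(a), the following does survive.

**Principle 3″ (Targeted Causal Simplicity)** *For a fully augmented linear system, no admissible model that gives each intervention variable at most one child has fewer arcs than the truth.*

With two children allowed, the principle can fail by a factor approaching 2. With no limit, its worst failure is by a factor asymptotic to $n/\log n$.

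## Appendix

We prove Theorem 1 and supply the examples for Theorem 5(b). As in §2, the rival comes from rotating the true equations. We choose an orthogonal matrix $H$ and a dense triangular matrix $A$ such that $H$ and $HA$ are both sparse, and $HA$ is triangular in a different order.

For a set $S$ of indices, let $\mathbf 1_S\in\mathbb R^n$ be its indicator vector and let $\mu(S)=\mathbf 1_S/|S|$. Write $\mathbf 1_j$ for $\mathbf 1_{\{j\}}$.

*Proof of Theorem 1.*

**Step 1: The rotation.** Start with the integer interval $[1,k]$, at depth 0. Split every interval $J$ with at least two elements into a left part $J^-$ of size $\lceil|J|/2\rceil$ and a right part $J^+$, and continue down to singletons. An interval at depth $q$ has at most $\lceil k/2^q\rceil$ elements. So each index lies in at most $h=\lceil\log k\rceil$ intervals that get split.

For each $2\le j\le k$, exactly one split separates $j-1$ from $j$. Call the interval that it splits $J_j$, so that $\min J_j^+=j$. Every interval that gets split is one of the $J_j$.

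Define the Haar vectors as follows:

- $\psi_1=\mathbf 1_{[1,k]}/\sqrt k$;
- for $2\le j\le k$, $\psi_j$ is $\mu(J_j^+)-\mu(J_j^-)$ scaled to unit length;
- for $j>k$, $\psi_j=\mathbf 1_j$.

For $2\le j\le k$ the vector $\psi_j$ sums to zero and has support $J_j$. Two of these intervals are either disjoint, or one lies within a part of the other. Hence the $\psi_j$ are orthonormal. Let $H$ have them as its rows. Each of its first $k$ columns has at most $h+1$ nonzero entries, and each other column has one. So $H$ has at most $n+kh$ nonzero entries.

**Step 2: The true system.** Fix $2\le j\le k$. Consider the left parts $J^-$ of those intervals $J$ with $J_j\subseteq J^+$. They partition $[1,\min J_j-1]$, and there is at most one at each depth $1,2,\dots$. Each has $|J^-|\ge|J^+|\ge|J_j|\ge2$, so each is $J_i$ for some $i$. Let $\Lambda_j$ be the set of those $i$ for which this left part has depth at most $p$. Then $|\Lambda_j|\le p$.

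Any remaining left parts lie within the interval of depth $p$ containing $j$, and do not contain $j$. Together they have at most $\lceil k/2^p\rceil-1<k/2^p$ elements.

Let $A$ have columns

$$\alpha_1=\mathbf 1_1,\qquad \alpha_j=\mathbf 1_j-\mu(J_j^-)+\sum_{i\in\Lambda_j}\psi_i\quad(2\le j\le k),\qquad \alpha_j=\mathbf 1_j-\mathbf 1_{[1,k]}\quad(j>k).$$

This matrix is upper triangular with unit diagonal. With independent standard normal errors it defines a linear system $R$.

For $2\le j\le k$, the terms of $\alpha_j$ have disjoint supports. So fewer than $k/2^p$ of the $j-1$ entries above the diagonal are zero, and none is zero if $2^p\ge k$. Each column with $j>k$ contributes $k$ arcs. This gives the stated bounds on $|R|$.

**Step 3: The rotated coefficients.** Put $G=HA$, so that $G_{ij}=\langle\psi_i,\alpha_j\rangle$.

For $j>k$ we have $\alpha_j=\psi_j-\sqrt k\,\psi_1$. So column $j$ is nonzero just in rows $j$ and 1.

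Column 1 is nonzero just in row 1 and in the rows $2\le i\le k$ with $\min J_i=1$.

For $2\le j\le k$, write

$$\alpha_j=\big(\mu(J_j^+)-\mu(J_j^-)\big)+\big(\mathbf 1_j-\mu(J_j^+)\big)+\sum_{i\in\Lambda_j}\psi_i .$$

The first bracket is a positive multiple of $\psi_j$. The second is supported on $J_j^+$ and sums to zero, so it is orthogonal to every $\psi_i$ that is constant on $J_j^+$. The only other $\psi_i$ are those with $J_i\subseteq J_j^+$. These are orthogonal to $\mu(J_j^+)$, so their inner product with the second bracket is $\psi_i(j)$. This is nonzero only if $\min J_i=j$.

Thus $G$ has nonzero diagonal. Draw $X_j\to X_i$ whenever $i\ne j$ and $G_{ij}\neq0$. Each such arc is of one of three kinds:

1. $j>k$ and $i=1$;
2. $2\le i\le k$ and $j=\min J_i$, where $J_i\subseteq J_j^+$ if $j\ge2$;
3. $i\in\Lambda_j$, in which case $J_i$ lies wholly to the left of $J_j$.

There are at most $(n-k)+(k-1)+kp=n-1+kp$ of these arcs.

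To see that they form no cycle, list first the $X_j$ with $j>k$, and then $X_1$. List the remaining variables by decreasing $\max J_j$, breaking ties by decreasing $|J_j|$. All three kinds of arc run forward in this list.

**Step 4: The rival.** Form $Q$ by adding $I_j\to X_i$ whenever $H_{ij}\ne0$. Then $Q$ is a dag, its intervention variables are roots, and

$$|Q|\le(n-1+kp)+(n+kh).$$

For any strengths $C$, the equations $AX=CI+\varepsilon$ are equivalent to

$$GX=HCI+H\varepsilon .$$

The matrix $HC$ has the same zero entries as $H$. Since $H$ is orthogonal, $H\varepsilon$ has independent standard normal coordinates, and it is independent of $I$. Dividing equation $i$ by $G_{ii}$ gives a linear model on $Q$ with exactly the joint distribution of $R'$. □

*Examples for Theorem 5(b).* For $d=1$ take $Q=R'$. For $d\ge2$ put $k=2^{d-1}$, and take $g$ disjoint copies of the construction with $n=k$ and $p=0$. Let $O$ be the set of their $gk$ indices. Add $g$ new original variables, giving each new index $j$ the column $\mathbf 1_j-\mathbf 1_O$ in $A$. Let $H$ act as above on each copy, and as the identity on the new indices.

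In $G=HA$, each new variable has no parents and has one child in each copy, namely that copy's $X_1$. So the resulting $Q$ is acyclic, and it is admissible as in Step 4. Its intervention variables are roots with at most $1+\log k=d$ children. Finally,

$$|R'|\ge g^2k,\qquad |Q|\le g^2+g(k-1)+gkd+g .$$

As $g\to\infty$, the quotient of these bounds tends to $k=2^{d-1}$. □
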